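# Inferring Automata without Queries when State-Local Abstractions Are Randomly Aligned

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that infer state-local alphabet abstractions rely on queries, and under cryptographic assumptions random traces cannot replace them. We ask whether this hardness lies in the abstract machine, or in the way the abstractions of different states are aligned on the concrete alphabet. For abstractions with large classes, it lies in the alignment. Take any Mealy machine over a finite alphabet and permute its input symbols independently and uniformly at each state. This changes no abstract transition, output or class size. Let $N$ bound the number of states, the alphabet sizes and the word length $m$, and let every local class contain at least $s\ge C_0\log^3N$ symbols, for an absolute constant $C_0$. From uniformly random traces of length $3m$, we compute in time $N^{O(\log N/\log s)}$ a model that, with probability at least $1-1/N$, is no larger than the target and errs on at most a $1/N$ fraction of the words of length $m$. The time is polynomial when $s\ge N^{\epsilon}$ for a fixed $\epsilon>0$, whatever the transition graph and the outputs. For $s=o(\log N)$, no statistical query learner is polynomial.

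## 1 Introduction

Behavioral models are often needed for systems that can be observed but not experimented with. A service in production yields logs in abundance, while a test harness that resets it and submits chosen inputs may be unavailable. Unfortunately, learning automata from random examples is cryptographically hard, even under the uniform distribution [7].

For systems with large alphabets, Isberner, Howar and Steffen [15] proposed to give every state its own partition of the input symbols. Their algorithm infers these partitions together with the automaton, using membership and equivalence queries. Their model separates two ingredients of a machine. One is the *abstract machine*: its states, the abstract transitions between them, and their outputs. The other is the *alignment*: how the classes of one state overlap with those of another. A global abstraction [11] must refine all local ones, so it can be exponentially large when the partitions are unrelated. The query bounds of [15] do not depend on the alignment.

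This suggests a question: *which of the two ingredients makes queries necessary?*

Consider two states, each of which splits the alphabet into a half that switches the state and a half that keeps it. If both use the same halves, the current state is a parity of the symbols read so far, and is independent of any proper subset of them. If they use unrelated halves, about half of the symbols send both states to the same successor, and the last symbol alone reveals much about the state. The abstract machine is the same in both cases.

We show that this effect can be exploited for *every* abstract machine whose classes are not too small. After a random realignment, a machine with classes of size at least $s\ge C_0\log^3N$ can be learned approximately from uniformly random traces in time $N^{O(\log N/\log s)}$ (Theorem 1). The hypothesis has no more states or abstract transitions than the target. Classes of size $N^{0.01}$ already give polynomial time, although the alphabet may then be far smaller than the state space. The graph may have short cycles, rare states and nearly equivalent states, and all outputs but one may be uninformative. Unrelated partitions, the bad case for global abstraction, are thus a good case for passive learning.

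*Related work.* The algorithms of [11,15], like later learners for symbolic automata [2,14], work in Angluin's query model [1]. Positive results without queries usually randomize the abstract machine or impose conditions on it. Freund et al. [8] allow an arbitrary graph, but need random outputs that are visible at every step. Cheng [6] learns random automata in polynomial time from one label per word. Here, both the graph and the outputs are arbitrary.

Spectral learning of hidden Markov models needs rank conditions [12]. The work closest to ours in its difficulties is that of Sharan et al. [18], who treat fixed transitions with random emissions over a small alphabet. They point out that the same randomness is reused at every time step. To cope with this, they require the transition matrix to be sparse, well conditioned and nearly free of short cycles. We face the same reuse in a different model, and need none of these conditions.

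Several tools are borrowed. Section 3.2 is a sketched tensor-train decomposition [16,13]. Section 3.3 uses an observation table [1] with random prefixes and suffixes, as is done with queries for branching programs in [9]. In Section 3.4, splitting coordinates to obtain independent factors follows smoothed tensor analysis [4], and the resolvent potential is in the spirit of [3]. The main new step is Proposition 1, which makes such a splitting work through an arbitrary Markov chain.

*Outline.* Section 2 defines realignments and the learning problem. Section 3 presents and analyzes the algorithm. Section 4 gives lower bounds, and Section 5 lists what remains open.

## 2 Modeling Systems and Their Traces

### 2.1 Mealy Machines and Local Abstractions

A Mealy machine $M=\langle Q,q_0,\Sigma,\Omega,\delta,\lambda\rangle$ has a transition function $\delta\colon Q\times\Sigma\to Q$ and an output function $\lambda\colon Q\times\Sigma\to\Omega$. All sets are finite, with $n=|Q|$, $\sigma=|\Sigma|$ and $k=|\Omega|$. We write $[\![M]\!](w)$ for the last output on a nonempty word $w$. Input symbols have no known structure.

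Following [15], the *local abstraction* $\alpha_q$ groups the symbols $x$ by the pair $(\delta(q,x),\lambda(q,x))$. Each of its *classes* is one *abstract transition*, and $t=\sum_q|\alpha_q|$ counts them. A machine presented by its classes is an *abstract Mealy machine* (AMM).

**Definition 1.** Given a permutation $\tau_q$ of $\Sigma$ for each state, the corresponding *realignment* of a machine has transition function $\delta(q,\tau_q(x))$ and output function $\lambda(q,\tau_q(x))$. In a *random realignment*, the $\tau_q$ are independent and uniform. □

The permutations are drawn once and are hidden from the learner.

### 2.2 Random Traces

Let $X_1,X_2,\dots$ be independent uniform symbols. A *trace* of length $\ell$ consists of $X_1\cdots X_\ell$ and the $\ell$ outputs produced from $q_0$. The *error* $\operatorname{err}_m(\mathcal H)$ of a hypothesis is the probability that its output sequence on $X_1\cdots X_m$ differs anywhere from that of the target.

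Let $S_j$ be the state after $j$ symbols and $\pi_j$ its distribution. The states form a Markov chain with transition matrix
$$P(q,q')=|\{x:\delta(q,x)=q'\}|/\sigma .$$
Neither $P$ nor $\pi_j$ is affected by realignment.

The learner knows $\Sigma$, $\Omega$, $m$, a bound $N\ge\max\{n,\sigma,k,m,2\}$, and a lower bound $s$ on the class sizes. Throughout, $N$ exceeds a sufficiently large constant; in Theorem 1 this follows from $N\ge s\ge C_0$. Logarithms are binary. Time counts real arithmetic operations, with singular value decomposition as a primitive of polynomial cost.

## 3 The Learning Algorithm

The algorithm first computes a numerical predictor of the outputs. It then uses the predictor in place of the system to construct an AMM.

### 3.1 Legible Machines

Fix an orthonormal basis $\chi_0=1,\chi_1,\dots,\chi_{\sigma-1}$ of $L^2(\Sigma)$, the real functions on $\Sigma$ under the uniform distribution. A *monomial* in $X_1,\dots,X_j$ is a product $\prod_i\chi_{a_i}(X_i)$. Its *degree* is the number of nonzero $a_i$. For $j<3m$, at most $(3m\sigma)^d$ monomials have degree at most $d$.

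**Definition 2.** For $j<3m$, let $\mathcal T_j$ be a set of monomials in $X_1,\dots,X_j$, and let $\Lambda\ge1$. A machine is *$(\Lambda,\eta)$-legible* through these sets if
$$\mathrm E\|\phi(S_j)\|^2\le\Lambda\sum_{\mu\in\mathcal T_j}\big\|\mathrm E[\mu\,\phi(S_j)]\big\|^2+\eta$$
for all $j<3m$ and every map $\phi$ from $Q$ to the unit ball of a Euclidean space. □

So every function of the state that is not almost zero must correlate with some listed monomial. It need not be well approximated by such monomials.

### 3.2 Inferring a Predictor

**Lemma 1.** *Let $M$ be $(\Lambda,N^{-21})$-legible through known sets of at most $D$ monomials each. From traces of length $3m$, one can compute in time $\operatorname{poly}(N,D,\Lambda)$ a function $h$, evaluable in time $\operatorname{poly}(N)$, such that with probability at least $1-N^{-2}$,*
$$\Pr\big[h(X_1\cdots X_\ell)\ne[\![M]\!](X_1\cdots X_\ell)\big]\le N^{-18}\qquad(1\le\ell\le3m).\tag{1}$$

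*Proof.* Put $\eta=N^{-21}$ and $\xi^2=\eta/(4\Lambda)$. Fix $\ell\le 3m$ and $o\in\Omega$, and let $F\colon\Sigma^\ell\to\{0,1\}$ indicate that the last output is $o$. For $j<\ell$, fixing the first $j$ symbols leaves a function $F_q$ of the remaining ones. It depends only on the state $q$ reached, and $\|F_q\|\le1$.

We construct spaces $V_j$ of functions of $X_{j+1},\dots,X_\ell$, each of dimension at most $N$ and with an orthonormal basis. Start with $V_\ell=\mathbb R$. For $j=\ell-1,\dots,1$, let $U_j=L^2(\Sigma)\otimes V_{j+1}$ and consider the matrix
$$A(\mu,g)=\mathrm E[\mu\, g\,F],$$
where $\mu\in\mathcal T_j$ and $g$ ranges over the product basis of $U_j$. Estimate $A$ by its empirical version $\hat A$ on fresh traces. Let $V_j\subseteq U_j$ be spanned by the top $\min\{N,\dim U_j\}$ right singular vectors of $\hat A$.

Finally, estimate the coefficients of $F$ in $U_0=L^2(\Sigma)\otimes V_1$, and call the resulting function $h_{\ell,o}$. All basis functions can be evaluated by multiplying at most $\ell$ matrices.

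Every estimated quantity is the mean of a variable with second moment at most $1$. By Markov's inequality, $\operatorname{poly}(N,D,\Lambda)$ traces make all estimates accurate to $\xi$ in Frobenius norm, for all $\ell,o,j$, with probability at least $1-N^{-2}$. Assume this.

Since $A(\mu,g)=\sum_q\mathrm E[\mu 1_{S_j=q}]\langle F_q,g\rangle$, the rank of $A$ is at most $n$. Let $\Pi$ be the projection onto $V_j$. Optimality of the truncated singular value decomposition gives
$$\|A(I-\Pi)\|_F\le\xi+\|\hat A(I-\Pi)\|_F\le2\xi .$$
Let $\phi(q)$ be the projection of $F_q$ onto the orthogonal complement of $V_j$ in $U_j$. By legibility,
$$\mathrm E\|\phi(S_j)\|^2\le\Lambda\|A(I-\Pi)\|_F^2+\eta\le2\eta .$$

The spaces $L^2(\Sigma^j)\otimes V_j$ shrink as $j$ decreases, and $\mathrm E\|\phi(S_j)\|^2$ is exactly the squared norm that the projection of $F$ loses at step $j$. Hence
$$\|F-h_{\ell,o}\|^2\le2(\ell-1)\eta+\xi^2\le2\ell\eta.$$

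Let $h(w)$ be an output $o$ maximizing $h_{|w|,o}(w)$. At a word where $h$ is wrong, the squared errors of the $k$ functions sum to at least $1/2$. So $h$ is wrong with probability at most $4k\ell\eta\le N^{-18}$. □

### 3.3 Hypothesis Construction

The predictor is reliable only on random words, so it cannot answer arbitrary membership queries. We therefore take access sequences from a random sample. A second difficulty is that merging nearly equivalent states can create cycles that drive the hypothesis into unsampled states. We avoid this by choosing the representatives through a control problem.

**Lemma 2.** *Let $M$ be any machine and let $h$ satisfy (1). In time $\operatorname{poly}(N)$, using only $h$, one can compute an AMM $\mathcal H$ such that the following hold with probability at least $1-N^{-2}$.*

1. *$\mathcal H$ has at most $n$ states and $t$ abstract transitions, and $\operatorname{err}_m(\mathcal H)\le1/N$.*
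2. *Suppose that each state $q$ has $\pi_j(q)\ge1/N$ for some $j<2m$, and that any two states differ in their last output on at least a $1/N$ fraction of the words of some length at most $m$. Then $\mathcal H$ is the minimal AMM of $M$.*

*Proof.* Draw $N^6$ words of length $2m-1$, and let $\mathcal Sp$ be the set of their prefixes, including $\varepsilon$. Draw $N^6$ words of length $m$, and let $\mathcal D$ be the set of their nonempty prefixes. Tabulate $h(uv)$, $h(ux)$ and $h(uxv)$ for $u\in\mathcal Sp$, $x\in\Sigma$ and $v\in\mathcal D$.

The *row* $[q]$ of a state is the vector of its last outputs on $\mathcal D$, and $[u]$ is the row of the state reached by $u$. A state is *sampled* if a word of $\mathcal Sp$ reaches it. A row is *known* if it belongs to a sampled state.

Put $\beta=N^{-5}$. Except with probability $N^{-2}$, three events occur:

- All table entries are correct. Averaging over $x$, each entry is a uniform word, so (1) bounds the failure probability by $8N^{15}\cdot N^{-18}$.
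- Any two states with equal rows differ on at most a $\beta$ fraction of the words of each length at most $m$. This fails with probability at most $n^2e^{-N}$.
- Every state with $\pi_j(q)\ge\beta$ for some $j<2m$ is sampled. This fails with probability at most $ne^{-N}$.

Assume these events. Choose a rational $\gamma$ with $1/(8N)\le\gamma^m\le1/(4N)$. Define $f=1$ on unknown rows, and on known rows $z$ let
$$f(z)=\gamma\min_{u\in\mathcal Sp,\ [u]=z}\ \frac1\sigma\sum_x f([ux]).\tag{2}$$
This is the optimality equation of a discounted Markov decision process. It has a unique solution, which takes values in $[0,1]$ and can be computed by linear programming [17]. Let $u_z$ attain the minimum.

The states of $\mathcal H$ are the known rows, with initial state $[\varepsilon]$. In state $z$, symbol $x$ produces $h(u_zx)$ and leads to $[u_zx]$. If that row is unknown, we call the step an *escape* and go to $[\varepsilon]$ instead.

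Distinct words $u_z$ reach distinct states of $M$, and the abstraction at $z$ coarsens that of the state reached by $u_z$. This proves the size bounds. Under the assumptions of part 2, all states are sampled and have distinct rows, so $M$ is minimal and $\mathcal H$ is isomorphic to it.

*Escapes are rare.* Let $\kappa$ be the time of the first escape of $\mathcal H$ on a random input. Then $\mathrm E\gamma^\kappa=f([\varepsilon])$. Now consider the run of $M$. By (2), $\gamma^jf([S_j])$ is a submartingale until the first unsampled state. Stopping there, or at time $2m$, gives
$$f([\varepsilon])\le2mn\beta+\gamma^{2m}.$$
Therefore
$$\Pr[\kappa\le m]\le2mn\beta\gamma^{-m}+\gamma^m\le16N^{-2}+\frac1{4N}\le\frac1{2N}.$$

*Other errors are rare.* Let $z_i$ be the state of $\mathcal H$ after $i$ symbols, and $r_i$ the state of $M$ reached by $u_{z_i}$. Fix $\ell\le m$. For $i<\ell$, let $o_i$ be the last output of $M$ from $r_i$ on $X_{i+1}\cdots X_\ell$. Then $o_{\ell-1}$ is the $\ell$th output of $\mathcal H$.

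Since $[r_0]=[q_0]$, the true $\ell$th output differs from $o_0$ with probability at most $\beta$. If step $i$ is not an escape, then $\delta(r_{i-1},X_i)$ and $r_i$ have equal rows. Both are determined by $X_1,\dots,X_i$, so $o_{i-1}\ne o_i$ has conditional probability at most $\beta$. Summing over $i$ and $\ell$ yields
$$\operatorname{err}_m(\mathcal H)\le\frac1{2N}+m^2\beta\le\frac1N.\qquad\square$$

### 3.4 Legibility of Random Realignments

**Proposition 1.** *There is a constant $C_0$ with the following property. Let every class of a machine contain at least $s\ge C_0\log^3N$ symbols. With probability at least $1-N^{-2}$, a random realignment is $(2\sigma^d,N^{-22})$-legible through the monomials of degree at most $d$. Here $d=O(\log N/\log s)$ depends only on $N$ and $s$.*

We will show that each additional degree multiplies the visible share of every state by about $s^{1/3}$. Time steps do not provide independent randomness, since each permutation acts at every visit to its state. Instead, we reserve a separate part of the alphabet for each degree.

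In this subsection, $\delta$ is the realigned transition function. We write $\mathbf E$ for expectation over the realignment and $\mathrm E$ for expectation over the input.

*Parameters and bundles.* Put $p=N^{-60}$ and $b=\lfloor s^{1/3}\rfloor$. Let $d$ be the least integer with $(b/768)^{d-1}\ge1/p$. For large $C_0$ we have $b/768\ge b^{2/3}$, so
$$b^d\le b^2p^{-3/2}\le Np^{-3/2},\qquad d=O(\log N/\log s),\qquad d\le b.\tag{3}$$

Partition $\Sigma$ in advance into $db$ *bundles* of nearly equal size. Group them into $d$ *levels* of $b$ bundles each. Let $P_B(q,q')$ be the fraction of bundle $B$ that leads from $q$ to $q'$.

If $P(q,q')>0$, then $|B|P_B(q,q')$ is hypergeometric with mean at least $s/(2db)\ge b/2$. Chernoff bounds hold for sampling without replacement [10]. Hence, except with probability $2n^2db\,e^{-b/24}$,
$$\tfrac12P\le P_B\le\tfrac32P\quad\text{entrywise, for all }B.\tag{4}$$
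Condition on matrices $P_B$ satisfying (4). The lists $(\delta(q,x))_{x\in B}$ are now uniform arrangements of fixed multisets, independent over all pairs $(q,B)$.

*Spaces and operators.* All times below are less than $3m$. Let $\mathcal F_j=L^2(\pi_j)$, with orthonormal basis $e_q=1_q/\sqrt{\pi_j(q)}$ for $\pi_j(q)>0$. Matrix entries refer to this basis. Let $J_j$ be the projection onto the constants.

Let $\mathcal I_i$ consist of the functions $\Delta$ on pairs with $\pi_i(q)P(q,q')>0$ that satisfy $\sum_{q'}P(q,q')\Delta(q,q')=0$ for each $q$. Its norm is given by
$$\|\Delta\|^2=\sum_q\|\Delta\|_q^2,\qquad\|\Delta\|_q^2=\pi_i(q)\sum_{q'}P(q,q')\Delta(q,q')^2 .$$

For $\phi\in\mathcal F_j$, write $\psi_i=P^{j-i}\phi$. Define $D_{ij}\colon\mathcal F_j\to\mathcal I_i$ for $i<j$ by
$$(D_{ij}\phi)(q,q')=\psi_{i+1}(q')-\psi_i(q).$$
The sequence $\psi_i(S_i)$ is a martingale, so its increments are orthogonal. This gives
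$$J_j+\sum_{i<j}D_{ij}^*D_{ij}=I.\tag{5}$$
None of these objects depends on the realignment.

For $x\in B$, define the random map $Z_x\colon\mathcal I_i\to\mathcal F_i$ by
$$(Z_x\Delta)(q)=\Delta(q,\delta(q,x))-\sum_{q'}P_B(q,q')\Delta(q,q').$$
For a symmetric operator $W$ on $\mathcal F_i$, put
$$\Phi_B(W)=\frac1{2|B|}\sum_{x\in B}Z_x^*WZ_x .$$
The map $\Phi_B$ is linear and preserves the positive semidefinite order $\preceq$.

**Lemma 3.** *Always $\Phi_B(I)\preceq I$. For fixed $W\succeq0$ and $\Delta$, put $Y=\langle\Delta,\Phi_B(W)\Delta\rangle$ and $a=\sum_qW_{qq}\|\Delta\|_q^2$. Then $a/4\le\mathbf EY\le a$, and $Y\ge a/8$ with probability at least $1/12$.*

*Proof.* Define vectors $y_q\in\mathbb R^B$ by $y_q(x)=\sqrt{\pi_i(q)/(2|B|)}\,(Z_x\Delta)(q)$. Then
$$Y=\sum_{q,q'}W_{qq'}\langle y_q,y_{q'}\rangle .$$
The $y_q$ are independent and have mean zero. Their norms are not random: $\|y_q\|^2$ is $\pi_i(q)/2$ times the variance of $\Delta(q,\cdot)$ under $P_B(q,\cdot)$.

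A variance is the least mean squared distance to a constant. So (4) gives
$$\tfrac14\|\Delta\|_q^2\le\|y_q\|^2\le\|\Delta\|_q^2 .$$
This proves the first claim and the bounds on $\mathbf EY=\sum_qW_{qq}\|y_q\|^2$.

Terms belonging to different pairs $\{q,q'\}$ are uncorrelated, and $W_{qq'}^2\le W_{qq}W_{q'q'}$. Thus
$$\operatorname{Var}Y\le4\sum_{q<q'}W_{qq}W_{q'q'}\|y_q\|^2\|y_{q'}\|^2\le2(\mathbf EY)^2 .$$
By the Paley–Zygmund inequality, $Y\ge\mathbf EY/2$ with probability at least $1/12$. □

Call $q$ *light* at time $j$ if $\pi_j(q)<p$, and let $L_j$ be the projection onto the functions supported on light states. Define
$$W_j^0=\tfrac12(J_j+pL_j),$$
and, for $r=1,\dots,d$,
$$G_i^r=\sum_{B\text{ in level }r}\Phi_B(W_i^{r-1}),\qquad W_j^r=J_j+\sum_{i<j}D_{ij}^*\,G_i^r(I+G_i^r)^{-1}D_{ij}.$$
Superscripts on these operators are indices. By (5), $0\preceq W_j^r\preceq I$. The operator $W_j^r$ depends only on the first $r$ levels. The term $pL_j$ treats light states as more visible than they are, and we account for it in Lemmas 5 and 6.

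**Lemma 4.** *Except with probability $N^{O(1)}e^{-b/96}$, we have $W_j^d\succeq\frac12I$ for all $j$.*

*Proof.* We first show that, for $r<d$, all diagonal entries of all $W_j^r$ are at least
$$\theta_r=\tfrac12\min\{1,\ p(b/768)^r\}.$$
For $r=0$ this holds because $(J_j)_{qq}=\pi_j(q)$.

Fix the levels below $r$, assume the claim for them, and write $\theta=\theta_{r-1}$. Fix a unit vector $v\in\mathcal I_i$ and reveal the bundles of level $r$ one at a time. Let $G$ be the part of $G_i^r$ revealed so far. Put $C=(I+G)^{-1}$ and $\rho=\langle v,Cv\rangle$. Initially $\rho=1$.

Let $\Phi$ be the next summand. We have $0\preceq C^{1/2}\Phi C^{1/2}\preceq I$, and $(1+y)^{-1}\le1-y/2$ on $[0,1]$. Therefore
$$(I+G+\Phi)^{-1}\preceq C-\tfrac12C\Phi C .$$
By Lemma 3, with conditional probability at least $1/12$,
$$\langle Cv,\Phi Cv\rangle\ge\frac\theta8\|Cv\|^2\ge\frac\theta8\rho^2 .$$
In that case $1/\rho$ increases by at least $\theta/16$, and it never decreases.

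Except with probability $e^{-b/96}$, at least $b/24$ bundles cause such an increase. Then finally $1/\rho\ge1+b\theta/384$, and
$$\langle v,G_i^r(I+G_i^r)^{-1}v\rangle=1-\rho\ge\tfrac12\min\{1,b\theta/384\}\ge\theta_r .$$
Take a union bound over the directions of the polynomially many nonzero vectors $D_{ij}e_q$. By (5), we obtain $(W_j^r)_{qq}\ge\theta_r$, completing the induction.

By the choice of $d$, $\theta_{d-1}=1/2$. Given the lower levels, Lemma 3 shows that $G_i^d$ is a sum of $b$ independent operators between $0$ and $I$, each with expectation at least $I/8$.

We use the matrix Chernoff bound [19]: if a sum of independent $u\times u$ matrices between $0$ and $I$ has expectation at least $\nu I$, then it is at least $\nu I/2$ except with probability $ue^{-\nu/8}$. Here $u\le n^2$ and $\nu=b/8$. So $G_i^d\succeq I$ for all $i$, except with probability $3mn^2e^{-b/64}$. Now (5) gives $W_j^d\succeq I/2$. □

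Next we compare $W_j^r$ with what the monomials see. Define $K_j^r$ by
$$\langle\phi,K_j^r\phi\rangle=\sum_{\deg\mu\le r}\mathrm E[\mu\,\phi(S_j)]^2 .$$
Define positive semidefinite remainders by
$$R_j^0=pL_j,\qquad R_j^r=\sum_{i<j}\ \sum_{B\text{ in level }r}D_{ij}^*\Phi_B(R_i^{r-1})D_{ij}.$$

**Lemma 5.** *Always $W_j^r\preceq\sigma^rK_j^r+R_j^r$.*

*Proof.* The case $r=0$ follows from $K_j^0=J_j$. For $r\ge1$, fix $\phi$ and put $\Delta_{i,x}(q)=(D_{ij}\phi)(q,\delta(q,x))$.

In the expansion of $\phi(S_j)$, the monomials whose last nonconstant factor is at position $i+1$ sum to the martingale increment $\Delta_{i,X_{i+1}}(S_i)$. Such a monomial has degree at most $r$ exactly when its part in $X_1,\dots,X_i$ has degree at most $r-1$. By Parseval's identity in $X_{i+1}$,
$$\langle\phi,K_j^r\phi\rangle=\langle\phi,J_j\phi\rangle+\frac1\sigma\sum_{i<j}\sum_{x\in\Sigma}\langle\Delta_{i,x},K_i^{r-1}\Delta_{i,x}\rangle .$$

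For $x\in B$, the vector $Z_xD_{ij}\phi$ is $\Delta_{i,x}$ minus its average over $B$. Subtracting the average cannot increase the sum of the values of a positive semidefinite quadratic form. Since the bundles are disjoint,
$$J_j+\sum_{i<j}\ \sum_{B\text{ in level }r}D_{ij}^*\Phi_B(K_i^{r-1})D_{ij}\preceq\sigma K_j^r .$$
The claim follows from $G(I+G)^{-1}\preceq G$, the induction hypothesis, and the linearity and monotonicity of $\Phi_B$. □

The remainder contains $r$ nested sums over time. Losing a factor of $m$ in each would ruin the argument. The next lemma shows that these sums telescope. Let $\mathcal L_j$ be the event that $S_i$ is light at time $i$ for some $i\le j$.

**Lemma 6.** *For fixed $\phi\in\mathcal F_j$,*
$$\mathbf E\langle\phi,R_j^r\phi\rangle\le pb^r\,\mathrm E\big[1_{\mathcal L_j}\phi(S_j)^2\big].$$

*Proof.* The case $r=0$ is immediate. For $r\ge1$, the induction hypothesis applied to $e_q$ gives
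$$\mathbf E(R_i^{r-1})_{qq}\le pb^{r-1}\Pr[\mathcal L_i\mid S_i=q].$$
Level $r$ is independent of $R_i^{r-1}$. Write $\Psi_i=\psi_i(S_i)$. Lemma 3 and the Markov property yield
$$\mathbf E\langle\phi,R_j^r\phi\rangle\le pb^r\sum_{i<j}\sum_q\Pr[\mathcal L_i\mid S_i=q]\,\|D_{ij}\phi\|_q^2=pb^r\sum_{i<j}\mathrm E\big[1_{\mathcal L_i}(\Psi_{i+1}-\Psi_i)^2\big].$$
The event $\mathcal L_i$ is determined at time $i$ and is contained in $\mathcal L_{i+1}$. As $\Psi$ is a martingale,
$$\mathrm E\big[1_{\mathcal L_i}(\Psi_{i+1}-\Psi_i)^2\big]=\mathrm E\big[1_{\mathcal L_i}(\Psi_{i+1}^2-\Psi_i^2)\big]\le\mathrm E\big[1_{\mathcal L_{i+1}}\Psi_{i+1}^2\big]-\mathrm E\big[1_{\mathcal L_i}\Psi_i^2\big].$$
Summing over $i$ proves the claim. □

*Proof of Proposition 1.* For large $C_0$, (4) and the conclusion of Lemma 4 both hold except with probability $N^{-3}$. Lemma 5 then gives
$$I\preceq2\sigma^dK_j^d+2R_j^d\qquad\text{for all }j.\tag{6}$$

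Put $\zeta=2n\sum_{j<3m}\sum_q\langle1_q,R_j^d1_q\rangle$. We have $\Pr[\mathcal L_j]\le3mnp$. By Lemma 6 and (3),
$$\mathbf E\zeta\le18n^2m^2p^2b^d\le18N^5\sqrt p=18N^{-25}.$$
So $\zeta\le N^{-22}$ except with probability $18N^{-3}$.

Now let $\phi$ map $Q$ into a unit ball. Apply (6) to each of its coordinates and add the results. By Cauchy–Schwarz, the remainder contributes
$$2\sum_{q,q'}\langle1_q,R_j^d1_{q'}\rangle\langle\phi(q),\phi(q')\rangle\le2\Big(\sum_q\langle1_q,R_j^d1_q\rangle^{1/2}\Big)^2\le\zeta .$$
This is the inequality of Definition 2, simultaneously for all $\phi$. The total failure probability is at most $19N^{-3}\le N^{-2}$. □

### 3.5 Correctness and Complexity

**Theorem 1.** *Let $M$ be a random realignment of any Mealy machine with $n$ states and $t$ abstract transitions, all of whose classes contain at least $s\ge C_0\log^3N$ symbols. The algorithm uses $N^{O(\log N/\log s)}$ time and uniformly random traces of $M$ of length $3m$. With probability at least $1-1/N$ over the realignment, the traces and its own choices, it returns an AMM $\mathcal H$ with at most $n$ states, at most $t$ abstract transitions, and $\operatorname{err}_m(\mathcal H)\le1/N$.*

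*On the same event, if $M$ satisfies the assumptions of Lemma 2(2), then $\mathcal H$ is exactly its minimal AMM.*

*Proof.* By Proposition 1, Lemma 1 applies with $\Lambda=2\sigma^d$ and $D=(3m\sigma)^d$, both of which are $N^{O(d)}$. Apply Lemma 2 to the resulting predictor. Each of the three steps fails with probability at most $N^{-2}$. □

### 3.6 Two Extensions

First, only a small part of the alphabet needs to be realigned.

**Corollary 1.** *Let $\Gamma\subseteq\Sigma$ meet every class $c$ in exactly $|c||\Gamma|/\sigma$ symbols, and let this number always be at least $s\ge C_0\log^3N$. Theorem 1 remains true if the $\tau_q$ are independent uniform permutations of $\Gamma$ that fix all other symbols. The learner need not know $\Gamma$.*

*Proof.* Let the bundles partition $\Gamma$. The proof of (4) is unchanged, and no later step requires the bundles to cover $\Sigma$. □

Second, polylogarithmic alphabets give polynomial time if the chain $P$ mixes in polylogarithmic time.

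**Corollary 2.** *In Theorem 1, suppose also that any two rows of $P^T$ have total variation distance at most $1/2$, where $T$ is known and $T,\sigma\le s^c$ for a constant $c$. Then $N^{O(1)}$ time and traces suffice, with an exponent depending on $c$.*

*Proof.* Take a monomial of degree $r\le d$. Let $g_l$ count the constant factors between its $l$th nonconstant factor and the next one, or the end of the word. Its correlation with $\phi(S_j)$ is the value at $q_0$ of
$$P^{g_0}A_1P^{g_1}\cdots A_rP^{g_r}\phi ,$$
where $g_0$ counts the initial constant factors. Each $A_l$ has entries $\sigma^{-1}\sum_{x:\delta(q,x)=q'}\chi(x)$ for a nonconstant basis function $\chi$. Its row sums are zero and its absolute row sums are at most $1$.

No factor increases the supremum norm. Moreover, $P^T$ at least halves the diameter of the range of a function, and $A_l$ annihilates constants. Hence, if $g_l\ge Tg$ for some $l\ge1$, the correlation has norm at most $2^{1-g}$.

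For a suitable $g=O(d\log N)$, discarding all such monomials adds at most $N^{-22}$ to $\eta$. At most $(d+1)(Tg\sigma)^d$ monomials remain. Both this number and $\Lambda$ are $s^{O(d)}=N^{O(1)}$, so Lemmas 1 and 2 apply with polynomial cost. □

## 4 Lower Bounds

Theorem 1 needs the realignment. Assuming local pseudorandom generators of polynomial stretch, DFAs cannot be learned in polynomial time from uniform binary words of a given length $\ell$ [7]. Add a counter to such a DFA, output its verdict at step $\ell+1$ and $0$ at all other steps, and replace each letter by polynomially many copies. The classes are now large, and traces can be simulated from the original examples. The problem therefore stays hard.

Some bound on the class size is needed as well, at least for *statistical query* (SQ) learners. Such a learner sees no traces. It asks for expectations of functions from traces to $[-1,1]$, and receives them up to an additive tolerance. Our algorithm can be run in this way with polynomial overhead, since it only estimates means of variables with second moment at most $1$, and these can be truncated. The following proof uses the orthogonality argument of [5].

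**Theorem 2.** *Let $1\le s\le(\log N)/20$. There are $m\le N$ and $K=N^{\Omega(\log N/s)}$ with the following property. For every SQ learner making at most $K$ queries of tolerance $1/K$, some machine with at most $N$ states, $2s$ inputs, two outputs and classes of size at least $s$ is hard: against a suitable oracle, the learner achieves $\operatorname{err}_m\le1/N$ on a random realignment with probability $o(1)$.*

*Proof.* Let $w$ be a power of two in $(N^{1/3}/2,N^{1/3}]$, and put $r=\lfloor\log w/(4s)\rfloor\ge1$.

The machine starts with a complete binary tree whose inner states split $\Sigma$ into halves. Its $w$ leaves begin $w$ *tracks*. A track stores one bit, initially $0$, through $w$ stages of two states each. In a set $I$ of $r$ stages, half of the symbols flip the bit. In the other stages, no symbol does. After the last stage, the machine outputs the bit and enters a sink. All other outputs are $0$.

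There are $O(w^2)\le N$ states. Put $m=\log w+w+1$, and choose $I$ uniformly and independently for each track.

After realignment, call a track *aligned* if, in every stage of $I$, both states have the same flipping symbols. This has probability
$$\binom{2s}{s}^{-r}\ge4^{-sr}\ge w^{-1/2},$$
independently over tracks and whatever the sets $I$ are. So some track is aligned with probability $1-o(1)$.

Reveal to the learner which track is the first aligned one, the whole machine outside it, and its $r$ flipping sets in order. Its set $I$ remains uniform. On this track, the output written as $\pm1$ is a product $f_I$ of balanced $\pm1$ functions of the symbols at the stages in $I$. These products are orthonormal as $I$ varies.

The expectation of any query has the form $c+w^{-1}\langle g,f_I\rangle$, where $|g|\le1$ and neither $c$ nor $g$ depends on $I$. The oracle answers $c$ whenever the tolerance permits. By Bessel's inequality, each query excludes this answer for at most $K^2$ sets $I$.

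Fix the learner's coins, and consider the hypothesis it returns when all queries are answered in this way. To have error at most $1/N$, its last output on this track must have correlation at least $1-2w/N\ge1/2$ with $f_I$. This is possible for at most four sets $I$. The success probability is therefore at most
$$o(1)+(K^3+4)\Big/\binom wr .$$
Take $K=\lfloor\binom wr^{1/4}\rfloor=N^{\Omega(\log N/s)}$. Averaging over the choices of the sets $I$ gives a fixed machine as claimed. □

## 5 Conclusions

State-local abstraction separates an abstract machine from its alignment on the concrete alphabet. When all classes have size at least $N^\epsilon$, the hardness of learning from uniform traces comes from the alignment alone: almost every alignment of every abstract machine can be learned in polynomial time, by a hypothesis no larger than the target.

The result is theoretical. The constants are large, and the cost grows with the concrete alphabet, unlike that of the query algorithm in [15]. Theorem 1 also does not cover singleton classes, such as those in the calling-code example of [15]. It is open whether a large alphabet can replace large classes. It is also open whether polylogarithmic classes give polynomial time for every abstract machine: the exponent for SQ learners is $O(\log N/\log s)$ when $s\ge C_0\log^3N$, while our lower bound rules out polynomial time only for $s=o(\log N)$.
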